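# A Closed-Form Toll for Minimum Risk Hazardous Materials Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcotte, Mercier, Savard and Verter showed that a regulator who minimizes risk alone, and may toll every road segment for each type of hazardous material, can induce minimum risk with nonnegative tolls. We prove this in a few lines, for arbitrary nonnegative lengths and exposures, by writing down the tolls. They vanish on risk-free segments and induce minimum risk however the carriers break ties. When all exposures are positive, they support every minimum risk flow. An example shows that this last property can be unattainable when some exposures are zero, even for cycle-free flows. For positive lengths, we show that all optimal solutions of the minimum risk linear program can be supported if and only if no directed cycle is risk-free.

**Keywords.** Hazardous materials transportation, toll-setting, bilevel programming, inverse optimization.

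## Introduction

Trucks carrying hazardous materials (*hazmats*) endanger the people who live along their routes. A government agency can seldom prescribe these routes, but it can influence them by closing roads or by charging for their use. Marcotte et al. (2007, 2009) introduced the second policy as a bilevel *toll-setting* problem (TS), in which the regulator chooses tolls and each carrier then takes a cheapest route. Their main theoretical result, Proposition 1 of the 2007 paper, says that if all road segments may be tolled, some nonnegative tolls induce a flow of minimum risk. Equivalently, for such a flow $\bar x$, an inverse optimization problem IO($\bar x$) is feasible.

Their proof builds an auxiliary multicommodity flow problem whose capacities are the arc loads of $\bar x$. It argues that all capacity constraints are tight and that $\bar x$ is optimal, and then obtains the tolls as dual multipliers. In this paper, we replace that construction with a formula. On an arc of length $c_a\ge0$ and population exposure $\rho_a\ge0$, charge

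$$t_a=\max\{0,\;K\rho_a-c_a\},$$

where $K$ is a large constant. A carrier then pays a large multiple of its risk plus a bounded remainder, and therefore minimizes risk. No auxiliary program or duality theorem is needed. The argument also gives more than the original statement: risk-free arcs need not be tolled, and ties need not be broken in the regulator's favor.

The assertion that IO($\bar x$) is always feasible can also be read as a claim about *every* minimum risk flow $\bar x$. Our formula proves this claim when all exposures are positive. Without that assumption the claim is false in general. For positive lengths, we prove that it holds for all optimal solutions of the minimum risk linear program exactly when the network has no risk-free directed cycle.

Section 1 reviews related work and Section 2 states the models. Section 3 contains the proof. Section 4, on which that proof does not depend, treats a flow $\bar x$ prescribed in advance.

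## 1 Overview of the Literature

Two lines of research bear on this paper: hazmat regulation, and the existence of tolls that induce a target flow.

Kara and Verter (2004) modeled road closures for hazmat traffic as a bilevel problem, and Marcotte et al. (2007, 2009) proposed tolls as a more flexible instrument. Wang et al. (2012) and Esfandeh et al. (2016) toll regular and hazmat vehicles together, using two-stage methods. Bianco et al. (2016) use flow-dependent tolls to spread risk equitably. Our comments on the original proof, and the equation and table numbers we quote from it, refer to the 2007 working paper.

That proof adapts an argument of Yang and Huang (2004) for congested networks with heterogeneous users. Fleischer et al. (2004) and Karakostas and Kolliopoulos (2004) obtained closely related results. These methods handle users who value tolls differently and who interact through congestion. Neither feature is present in TS, which is why a direct argument is available.

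The ingredients of our argument are classical. Taking a multiple of the marginal social cost and subtracting the private cost is a device from the literature on toll sets (Bergendorff et al. (1997), Hearn and Ramana (1998)). Giving one objective priority over another by a large weight is standard in multi-objective programming (Sherali and Soyster (1983)). In Section 4 we make tolls nonnegative by adding differences of a topological numbering, as Colini-Baldeschi et al. (2018) do on acyclic networks. The example in that section is a small routing conflict of the kind studied for shortest path protocols (Broström and Holmberg (2009)). Our contribution is to combine the first two devices into a short proof that covers risk-free arcs, and to determine how far the statement extends. We know of no earlier proof of the result along these lines.

## 2 Mathematical Formulation

Let $G=(N,A)$ be a finite directed network. Tolls are specific to a hazmat type and all the models below separate by type, so we fix one type throughout. Table 1 lists the notation.

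**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $S$ | finite nonempty set of shipments |
| $O^s,\ D^s$ | origin and destination of shipment $s$, joined by at least one directed path |
| $n^s>0$ | number of trucks of shipment $s$ |
| $c_a\ge0$ | length of arc $a$ |
| $\rho_a\ge0$ | population exposure (risk) on arc $a$ |
| $\beta\ge0$ | weight that carriers give to risk |
| $t_a$ | toll on arc $a$ |

An arc is *risk-free* if $\rho_a=0$. For $u,x\in\mathbb R^A$, write $u(x)=\sum_a u_ax_a$. Let $F^s$ be the set of nonnegative unit flows from $O^s$ to $D^s$. Its binary elements are called *routes*. There are finitely many routes, and every path from $O^s$ to $D^s$ is one.

### 2.1 The Toll Problem

Under tolls $t$, a truck pays

$$w_a=c_a+\beta\rho_a+t_a$$

on arc $a$. When the regulator minimizes risk alone, the toll problem is

$$\text{(TS)}\qquad \min_{t\ge0,\;x}\ \sum_{s\in S}n^s\rho(x^s)\quad\text{s.t. each } x^s \text{ minimizes } w \text{ among the routes of } s.$$

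Its value is at least that of the minimum risk problem

$$\text{(MR)}\qquad \min_x\ \sum_{s\in S}n^s\rho(x^s)\quad\text{s.t. } x^s\in F^s\quad\forall s\in S.$$

A *minimum risk flow* is an optimal solution of MR. Let $r^s$ be the least risk of a path from $O^s$ to $D^s$. Flows decompose into paths and cycles and $\rho\ge0$, so $r^s$ is also the minimum of $\rho$ over $F^s$. Hence $x$ is a minimum risk flow exactly when $x^s\in F^s$ and $\rho(x^s)=r^s$ for all $s$.

### 2.2 The Inverse Problem

Given flows $\bar x^s\in F^s$, the problem IO($\bar x$) minimizes the revenue $\sum_s n^s t(\bar x^s)$ over tolls $t\ge0$ and node potentials $\pi$ such that, for all $s\in S$ and $a=(i,j)\in A$,

$$\pi^s_i-\pi^s_j\le w_a, \tag{1}$$

$$\bar x^s_a\,(w_a-\pi^s_i+\pi^s_j)=0. \tag{2}$$

These are constraints (47) and (48) of Marcotte et al. (2007), with the potentials divided by $n^s$. We say that $t$ *supports* $\bar x$ if $(t,\pi)$ is feasible for some $\pi$.

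Constraints (1) and (2) are the usual optimality conditions for shortest paths. In particular:

$$t\ge0 \text{ supports } \bar x \text{ if, for every } s,\ \ w(\bar x^s)\le w(P) \text{ for all paths } P \text{ from } O^s \text{ to } D^s. \tag{3}$$

For completeness, let $d_i$ be the $w$-distance from $i$ to $D^s$, and put $\pi_i^s=\min\{d_i,d_{O^s}\}$. The triangle inequality gives (1). The left-hand sides of (2) are then nonnegative, and by flow conservation their sum over $a$ is $w(\bar x^s)-d_{O^s}\le0$. So each of them vanishes.

## 3 Inducing Minimum Risk with Closed-Form Tolls

Marcotte et al. (2007) first consider marginal cost tolls, which make a carrier's cost on each arc equal to $\rho_a$. They set these aside because they can be negative. However, any positive multiple of $\rho$ leads to the same routes, and a large multiple removes the negative tolls on all arcs of positive risk. The remaining arcs can simply be left untolled.

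**Proposition 1.** *For every sufficiently large $K$, the nonnegative tolls*

$$t_a=\max\{0,\;K\rho_a-c_a\}\qquad\forall a\in A \tag{4}$$

*have the following properties.*

*(i) Every optimal response $\bar x$ of the carriers is a minimum risk flow and is supported by $t$. Thus IO($\bar x$) is feasible, and TS and MR have the same optimal value.*

*(ii) If all exposures are positive, then $t$ supports every minimum risk flow.*

**Proof.** Take $K$ large enough that $K\rho_a\ge c_a$ whenever $\rho_a>0$. Then $w_a=(K+\beta)\rho_a$ on these arcs and $w_a=c_a$ on the others. A route $x$ therefore costs

$$w(x)=(K+\beta)\,\rho(x)+\ell(x),$$

where $\ell(x)$ is the length of its risk-free part. This length lies between $0$ and $L=\sum_{a:\rho_a=0}c_a$.

Since there are finitely many routes, there is a $\delta>0$ such that, for every $s$, each route of $s$ has risk either $r^s$ or at least $r^s+\delta$. Take also $K>L/\delta$. A route of the first kind exists and costs at most $(K+\beta)r^s+L$. A route of the second kind costs at least $(K+\beta)(r^s+\delta)$, which is strictly more. Every cheapest route thus has risk $r^s$, and (3) gives (i).

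If all exposures are positive, then $w=(K+\beta)\rho$. Every minimum risk flow then minimizes $w$, and (3) gives (ii). □

The constant $K$ is easy to choose. When exposures are integers, as counts of people are, one may take $\delta=1$ and $K=1+\sum_a c_a$. Neither $K$ nor the tolls depend on $\beta$. The regulator therefore need not know the carriers' attitude to risk, and the proof is unchanged if each carrier has its own weight $\beta^s\ge0$. The tolls (4) may be high, however, and IO($\bar x$) remains the tool for finding the cheapest tolls that support $\bar x$.

Formula (4) vanishes on risk-free arcs, so it suffices that the arcs of positive exposure be tollable. This agrees with Table 6 of Marcotte et al. (2007). In their Western Ontario instance, 55% of the arcs are risk-free, and forbidding tolls on them does not increase the optimal exposure.

Those authors also apply IO to a flow $\bar x$ that minimizes $\rho+\alpha c$ for some $\alpha>0$. In that case take $t=K(\rho+\alpha c)-c-\beta\rho$ with $K\ge\max\{\beta,1/\alpha\}$. These tolls are nonnegative and give $w=K(\rho+\alpha c)$. By (3), they support every such flow.

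## 4 Supporting a Prescribed Minimum Risk Flow

When risk-free arcs are present, Proposition 1 lets the carriers choose among the minimum risk flows. We now ask whether the regulator can make that choice instead.

### 4.1 A cycle-free minimum risk flow need not be supportable

Consider the network with nodes $O,D_1,D_2$ and the four arcs of Table 2. One truck travels from $O$ to $D_1$ and another from $O$ to $D_2$.

**Table 2: A network with a risk-free two-way road**

| Arc | $(O,D_1)$ | $(O,D_2)$ | $(D_1,D_2)$ | $(D_2,D_1)$ |
|---|---|---|---|---|
| Length | 1 | 1 | 1 | 1 |
| Exposure | 1 | 1 | 0 | 0 |

Every path of either truck has risk 1. Hence the flow $\bar x$ that uses $O\to D_2\to D_1$ and $O\to D_1\to D_2$ has minimum risk, and each truck follows a simple path. If IO($\bar x$) were feasible, (1) and (2) would give

$$w_{OD_2}+w_{D_2D_1}\le w_{OD_1}\qquad\text{and}\qquad w_{OD_1}+w_{D_1D_2}\le w_{OD_2}.$$

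Adding these yields $w_{D_1D_2}+w_{D_2D_1}\le0$. This is impossible, since both terms are at least 1.

The example locates a gap in the 2007 proof. That proof asserts that its capacity constraints (53) are always tight, because slack would give a flow of lower risk. The inference is valid when all exposures are positive. Here, the two direct paths respect the loads of $\bar x$ and leave the two-way road empty, with no change in risk. Proposition 1(i) shows that the existence of minimum risk tolls is unaffected.

### 4.2 Risk-free cycles are the only obstruction

The two-way road in the example forms a directed cycle of risk-free arcs. Without such cycles, the conclusion of Proposition 1(ii) can be recovered by tolling the risk-free arcs as well.

**Proposition 2.** *Suppose that all arcs may be tolled. If no directed cycle consists of risk-free arcs, then a single nonnegative toll vector supports every minimum risk flow. Conversely, if such a cycle exists and has positive length, then IO($\bar x$) is infeasible for some minimum risk flow $\bar x$ (which may contain cycles).*

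**Proof.** If the risk-free arcs form an acyclic graph, choose integers $\varphi_i$, $i\in N$, with $\varphi_i-\varphi_j\ge1$ on every risk-free arc $(i,j)$. Let $M=\max_a c_a$, and for $a=(i,j)$ set

$$t_a=K\rho_a-c_a+M(\varphi_i-\varphi_j).$$

This toll is nonnegative on risk-free arcs by the choice of $M$. It is nonnegative on the other arcs for large $K>0$. By flow conservation, every $x\in F^s$ satisfies

$$w(x)=(K+\beta)\,\rho(x)+M(\varphi_{O^s}-\varphi_{D^s}).$$

The last term does not depend on $x$. Every minimum risk flow therefore minimizes $w$, and (3) applies.

Conversely, let $\Gamma$ be a risk-free directed cycle of positive length. In any minimum risk flow, add one unit around $\Gamma$ to the flow of one shipment $s$. The resulting flow $\bar x$ still has minimum risk. If IO($\bar x$) were feasible, (2) would give $w_a=\pi_i^s-\pi_j^s$ on each arc $a=(i,j)$ of $\Gamma$. Summing gives $w(\Gamma)=0$, which contradicts $w(\Gamma)\ge c(\Gamma)>0$. □

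## Conclusion

For nonnegative lengths and exposures, the tolls $\max\{0,K\rho_a-c_a\}$ with $K$ large induce minimum risk, because they turn each carrier's cost into a large multiple of risk plus a bounded term. This proves the existence theorem of Marcotte et al. directly, without tolling risk-free roads and without any assumption on tie-breaking. For positive lengths, the stronger claim that every optimal solution of MR can be supported holds exactly when no directed cycle is risk-free. Our results do not address the general bilevel problem, in which the tolls paid enter the regulator's objective or some arcs of positive exposure cannot be tolled.
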